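# Learning the Kalman Filter with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the scalar output of an unknown stationary Gaussian linear dynamical system by a learner that carries $S$ bits from one time step to the next. For every fixed state dimension $n\ge2$, and all $S$ above a polylogarithmic threshold, we show that the minimax regret against the Kalman filter over $T$ steps is $1+\sqrt{T/S}$, up to polylogarithmic factors. No stability margin, mixing rate, or condition on the phases of the eigenvalues is assumed. The upper bound is attained by a polynomial-time algorithm that scans the power spectrum a few frequencies at a time and compresses its logarithm during the scan. The lower bound holds for arbitrary learners, already for two-dimensional systems. In particular, polylogarithmic regret requires memory nearly linear in $T$, while polylogarithmic memory suffices for regret $\tilde O(\sqrt T)$.

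## I. Introduction

Suppose that the output of an unknown linear dynamical system is revealed one sample at a time, and that each sample must be predicted before it arrives. If the system is known, the Kalman filter [1] does this optimally with a recursion whose size does not grow with the horizon. We ask how much memory is needed to compete with this filter when the system is unknown. The question concerns adaptive filters as well as recurrent sequence models, since both summarize the past in a state of fixed size.

Most methods with regret guarantees regress on a window of past observations [2]–[4]. They achieve polylogarithmic regret, but the window length grows with the inverse stability margin of the optimal predictor. Spectral filtering [5] replaces the window by a small, fixed bank of long filters. Rashidinejad, Jiao, and Russell [6] used this approach to remove the dependence on the margin when the Kalman closed-loop matrix is diagonalizable with real eigenvalues. They also proved that complex eigenvalues require $\Omega(T)$ fixed filters, and suggested that general systems pose an inherent difficulty. Their bound does not apply to learners that choose filters from the data or process the past nonlinearly. Recent work treats sequence preconditioning [7], nonstochastic disturbances [8], and prediction with few learned parameters [9]. To our knowledge, it has remained open whether any learner can combine small memory with polylogarithmic regret for general eigenvalues, and what regret a given amount of memory permits.

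*Contributions:* We answer both questions for stationary scalar outputs. Every $S$-bit learner has regret $\tilde\Omega(\sqrt{T/S})-O(1)$ on some two-dimensional system, whatever its running time. Conversely, we give a polynomial-time $S$-bit learner with regret $\mathrm{poly}(n,\log T)(1+\sqrt{T/S})$ on all systems of dimension $n$ with output variance at most one. This class includes undamped oscillations and moving-average roots of any multiplicity on the unit circle.

*Notation:* Boldface letters denote vectors and matrices. Frequencies $\theta$ are taken modulo one, $\|\theta\|$ is the distance to the nearest integer, and $e(\theta):=\exp(2\pi\mathrm i\theta)$. For a power series $u(z)=\sum_{m\ge0}u_mz^m$, we write $\|u\|_1$ and $\|u\|_2$ for the norms of its coefficient sequence, and set $u[\theta]:=u(e(-\theta))$. The corresponding filter is $u(\mathsf B)y_t:=\sum_mu_my_{t-m}$. Logarithms are natural, and $\tilde O,\tilde\Omega$ hide powers of $\log T$.

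## II. Formal problem statement and algorithm

Let $y$ be a zero-mean stationary Gaussian output of
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t,\qquad y_t=\mathbf c^T\mathbf x_t+v_t,\tag{1}$$
where $\mathbf x_t\in\mathbb R^n$ and the pairs $(\mathbf w_t,v_t)$ are i.i.d. centered Gaussian. By the Cayley–Hamilton and Fejér–Riesz theorems, the spectral measure $\mu$ of $y$ satisfies
$$|a[\theta]|^2\,d\mu=\sigma^2|b[\theta]|^2\,d\theta,\qquad a(z)=\prod_{l=1}^n(1-\alpha_lz),\quad b(z)=\prod_{l=1}^n(1-\beta_lz).\tag{2}$$
Reflecting roots in the unit circle if necessary, we may take $|\alpha_l|,|\beta_l|\le1$. Thus $\mu$ consists of the density $s=\sigma^2|b|^2/|a|^2$ and, possibly, atoms at the zeros of $a[\cdot]$. By the Kolmogorov–Szegő formula [20], the mean squared error of prediction from the infinite past is $\exp\int\log s=\sigma^2$.

We denote by $\mathcal G_n$ the class of all real zero-mean stationary Gaussian processes that satisfy (2) and $\mathbb Ey_t^2\le1$.

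**Definition 1.** An *$S$-bit learner* has states $\mathsf s_t\in\{0,1\}^S$, with $\mathsf s_0$ fixed, and operates according to
$$\hat y_t=\mathrm{predict}_t(\mathsf s_{t-1},\omega),\qquad \mathsf s_t=\mathrm{update}_t(\mathsf s_{t-1},y_t,\omega).$$
The maps are arbitrary measurable functions, and $\omega$ is a random seed independent of $y$.

The Kalman filter computes $y_t^\star:=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$. The regret of the learner is
$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(\mathbb E(y_t-\hat y_t)^2-\mathbb E(y_t-y_t^\star)^2\Big).\tag{3}$$
Every term of this sum is nonnegative.

Our algorithm estimates $\log(b/a)$, whose coefficients form the cepstrum, by a short sum $u$ of first-order filters. It then uses $e^{-u}$ as a whitening filter. Its parameters are
$$\Lambda:=\lceil C_0n\log T\rceil,\qquad R:=\Lambda^2,\qquad \kappa:=\Lambda^{C_3},\qquad W:=\lfloor S/\Lambda^{C_4}\rfloor,$$
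where $C_0,\dots,C_5$ are absolute positive integers fixed in the Appendix. It has two building blocks.

*Probes:* For even $N$, let $h$ be the $R$-fold convolution of the uniform distribution on $\{0,\dots,2N-1\}$. The kernel
$$K(\theta):=|h[\theta]|^2=\left(\frac{\sin 2\pi N\theta}{2N\sin\pi\theta}\right)^{2R}$$
is at most one, and for $R\ge8$ it satisfies
$$K(\theta)\le4^{-R}\ \text{ if }\|\theta\|\ge\frac1{2N},\qquad K(\theta)\ge\frac12\ \text{ if }\|\theta\|\le\frac1{2RN}.\tag{4}$$
A *probe* at frequency $\theta$, started at time $t_0$, is the running sum $\sum_mh_my_{t_0+m}e(-m\theta)$. A *sweep* probes a list of frequencies in order, $W$ at a time, on consecutive blocks of $2RN$ observations.

*A multiscale filter bank:* Let $\Phi$ be the indicator of $(-\infty,1]$ convolved $R$ times with the uniform density on $[0,1/R]$. It equals one up to $x=1$ and decreases to zero at $x=2$. Set $\chi(x):=\Phi(x)-\Phi(2x)$ and
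$$A_q(\theta):=\sum_{m\ge1}\chi(m/q)e^{m/q}e(-m\theta),\qquad \psi_{q,\theta}(z):=\sum_{m\ge1}e^{-m/q}e(m\theta)z^m.\tag{5}$$
The output $x=\psi_{q,\theta}(\mathsf B)y$ obeys $x_t=e^{-1/q}e(\theta)(x_{t-1}+y_{t-1})$, so this filter stores a single complex number.

**The swept cepstral prediction (SCP) algorithm.** *Add independent $\mathcal N(0,e^{-\Lambda})$ noise to each observation and clip the result to $[-\Lambda,\Lambda]$. Predict $0$ for $t\le3$. For each $M=1,2,4,\dots$ with $4M\le T$, let $N$ be the largest even integer not exceeding $\Lambda^{-C_5}\sqrt{M\min\{M,S\}}$. If $N<\kappa^2$, predict $0$ during $[4M,8M)$. Otherwise perform Steps 1–3 during $[M,2M)$, followed by Step 4.*

**Step 1:** *Divide $[0,1)$ into $N$ equal cells $I_i$ and sweep their midpoints $\theta_i$. From each probe $X_i$, form $\ell_i:=\log\max\{|X_i|^2,e^{-3\Lambda}\}$.*

**Step 2:** *Let $Q$ be the largest power of two not exceeding $N/\Lambda^{C_2}$. For $q=1,2,4,\dots,Q$ and $0\le k<Rq$, put $\theta_{qk}:=k/(Rq)$. As the $\ell_i$ arrive, accumulate*
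$$\hat g_{qk}:=\sum_i\ell_i\int_{I_i}A_q(\theta_{qk}-\theta)\,d\theta,\tag{6}$$
*where the sum is over the cells meeting the arc of radius $4R/q$ about $\theta_{qk}$. Retain a completed sum only if $|\hat g_{qk}|>2\tau_q$, where $\tau_q:=\Lambda^{C_1}\sqrt{q/N}$. Set*
$$u:=\sum_{(q,k)\text{ retained}}\frac{\hat g_{qk}}{Rq}\,\psi_{q,\theta_{qk}},\qquad G(\theta):=2\operatorname{Re}u[\theta].$$

**Step 3:** *Divide $[0,1)$ into $N':=RN$ equal cells $I_i'$ and sweep their midpoints $\theta_i'$, using the same window $h$, to obtain probes $X_i'$. Flag cell $i$ if $\|2\theta_i'\|<1/N$ or $|X_i'|^2e^{-G(\theta_i')}>R/N$. Set*
$$u^+:=u+\frac{\kappa}{N'}\sum_{i\text{ flagged}}\psi_{N',\theta_i'}.$$
*Abort Steps 1–3 and set $u^+:=0$ as soon as the number of retained sums, the modulus of one of them, or the number of flags exceeds $\kappa$.*

**Step 4:** *Let $H:=25\kappa^2$ and $w:=\sum_{r=0}^H(-u^+)^r/r!$. Start the filter $1-w$ from rest at time $2M$. During $[4M,8M)$, predict the real part of its output, clipped to $[-\Lambda,\Lambda]$.*

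Since $w_0=1$, the prediction uses only past observations. Step 3 is needed because a narrow spectral peak can carry much power while barely changing the logarithm of the spectrum in $L^2$. The second sweep finds such peaks and places a notch on each.

Several ingredients are classical: wavelet thresholding of the log-periodogram [10], [11], prediction by factorizing an estimated spectrum [12], one-pass computation of large wavelet coefficients [13], and recursive approximation of the exponential of a filter [14].

## III. Performance results

The guarantee for SCP depends on the system only through an upper bound $n$ on its dimension.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$, $T\ge\max\{2,n\}$, and $S\ge(Cn\log T)^C$, SCP is an $S$-bit learner and satisfies*
$$\mathrm{Reg}_T\le(Cn\log T)^C\left(1+\sqrt{T/S}\right)$$
*for every $y\in\mathcal G_n$. Its workspace also fits in $S$ bits, and its total running time is polynomial in $T$.*

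The next result shows that no learner has a better dependence on $T$ and $S$, apart from logarithmic factors.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $S\ge1$, and $\gamma\in[0,1)$. For every $S$-bit learner there is a system (1), with $n=2$, output in $\mathcal G_2$, and $\mathbf A$ equal to $1-\gamma$ times a rotation, on which*
$$\mathrm{Reg}_T\ge c\min\left\{\sqrt{\frac{T}{S\log^3T}},\ \frac1{\gamma S\log^3T}\right\}-C.$$
*For $\gamma=0$, the second entry of the minimum is infinite.*

For fixed $n\ge2$ and $S=T^\rho$ with $0<\rho\le1$, the theorems give the exponent $(1-\rho)/2$ for the minimax regret. Polylogarithmic regret is attainable if and only if $S\ge T/\mathrm{polylog}\,T$. Because Definition 1 allows arbitrary maps, the lower bound covers every recurrent model with an $S$-bit state, however many fixed weights it has. It also applies to strictly stable systems. With stability margin $\gamma$, polylogarithmic regret requires $\tilde\Omega(\min\{T,1/\gamma\})$ bits.

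The square root has a simple interpretation. A tone of power $1/L$ costs about $1/L$ per step until it is found. Testing one frequency takes about $L$ steps, and there are about $L$ frequencies to test. A learner that tests $S$ of them at a time needs $L^2/S$ steps. The tone therefore stays hidden throughout the horizon when $L\approx\sqrt{TS}$, at total cost $\sqrt{T/S}$.

Storing recent observations uses memory much less efficiently. For $y_t=(\varepsilon_t-\varepsilon_{t-1})/\sqrt2$ with standard white noise $\varepsilon$, the best predictor from the last $k$ observations has mean squared error $\frac12(1+\frac1{k+1})$. Its regret is at least $T/(2k+2)-O(\log T)$, even with known coefficients. Theorem 1 replaces this ratio of horizon to memory by its square root. Unlike the guarantees in [3], [4], [6], it needs neither a margin nor real eigenvalues.

The closest lower bound for dynamical systems is the bound on fixed filters in [6]. Our proof instead follows the hide-and-seek argument of Shamir [15], developed for independent samples; see also [16], [17]. It uses a sub-Gaussian bound on conditional means, as in [18]. A square-root tradeoff between memory and regret is also known for prediction with expert advice [19].

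We have not optimized the powers of $n$ and $\log T$, and we do not claim that the dependence on $\gamma$ is tight. Theorem 2 applies to any larger class of systems. Theorem 1 is proved only for stationary scalar outputs without control inputs, whereas [3], [4], [6] allow vector and nonstationary outputs.

## Appendix

We first fix conventions for Theorems 1 and 3. The constants $C_1,\dots,C_5$ are chosen in this order, and $C_0$ is chosen last. The letter $C$ denotes an absolute constant that may depend on earlier choices, but never on $C_0$. We write $X\lesssim Y$ for $X\le\Lambda^CY$. A quantity is *negligible* if its modulus is at most $e^{C\Lambda}2^{-R}$. For large $C_0$, negligible quantities are at most $e^{-\Lambda}$, and $CTe^{-\Lambda}\le T^{-2}$.

Call a process *dithered* if it is a member of $\mathcal G_n$ plus independent Gaussian white noise of variance $e^{-\Lambda}$. By the Fejér–Riesz theorem, it satisfies (2) with the same $a$ and new $\sigma,b$. Moreover,
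$$\mu([0,1))\le2,\qquad s\ge e^{-\Lambda},\qquad e^{-\Lambda}\le\sigma^2\le2.\tag{7}$$
Let $\varepsilon_t$ be its innovation with respect to the infinite past. If $u_0=0$ and $\|u\|_1<\infty$, then $e^{-u}(\mathsf B)y_t-\varepsilon_t$ lies in the closed span of the past. Hence
$$\mathcal E(u):=\int e^{-2\operatorname{Re}u[\theta]}\,d\mu-\sigma^2=\mathbb E|e^{-u}(\mathsf B)y_t-\varepsilon_t|^2.\tag{8}$$
We also use that a complex variable $Z$ with centered, jointly Gaussian real and imaginary parts satisfies
$$\mathrm P\big[|Z|^2>2x\,\mathbb E|Z|^2\big]\le e^{-x}.\tag{9}$$

*Precision:* Clipping changes some input with probability at most $Te^{-\Lambda}$. We include this among the failure events below. Step 4 is implemented by the cascade $y^{(0)}=y$, $y^{(r)}=-u^+(\mathsf B)y^{(r-1)}/r$.

All stored numbers, and all factors by which rounding errors are amplified, are at most $2^{\Lambda^C}$. Indeed, the probes and the sums (6) have at most $T$ terms, and the truncated logarithm is $e^{C\Lambda}$-Lipschitz. The abort rule gives $|G|\le2\kappa^2$. Each of the $H$ cascade stages has gain at most $2\kappa^2$, and each first-order recursion has gain at most $T$. Thus $\Lambda^C$ bits per number make all rounding errors negligible.

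Theorem 1 rests on the following bound for the learned filter, whose proof comes last.

**Theorem 3.** *Let $y$ be dithered, and let $N$ be even with $N\ge\kappa^2$ and $2RN\le T$. Suppose that the probes in Steps 1–3 use arbitrary deterministic blocks in $[1,T]$. There is a random variable $V\ge1$, with $\mathrm P[V>x]\lesssim1/x$ for $x\ge1$, such that*
$$\mathcal E(u^+)\lesssim V/N$$
*with probability at least $1-T^{-2}$.*

### Proof of Theorem 1

*Memory and time.* A sum (6) needs an open accumulator only while its arc meets the current cell, unless the arc wraps around zero. There are $O(R^2)$ such sums for each $q$. The retained sums, the flags, and the cascade require $\lesssim1$ further numbers. At most three values of $M$ are active at once. For large $C_4$, all of this and the $W$ probes fit in $S$ bits.

The values of $h$ and $\Phi$ are given by the usual inclusion–exclusion formulas for convolutions of uniform distributions, with at most $R+1$ terms. Each weight in (6) is an explicit sum of at most $2q$ terms. All of them can therefore be recomputed when needed, in space $\lesssim1$ and polynomial time.

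The two sweeps take at most $4RN+4R^2N^2/W$ steps. Choose $C_5$ so that this is at most $M$ and so that
$$M\ge2N'(4\kappa^2+R).\tag{10}$$

*The cost of dithering.* In this paragraph, $\sigma,b$ refer to the original process and $\sigma'$ to the dithered one. Put $\eta:=1/(nT)$ and $b_\eta(z):=\prod_l(1+\eta-\beta_lz)$. On the unit circle,
$$|b_\eta|^2\ge\prod_l\big(|1-\beta_lz|^2+\eta^2\big)\ge|b|^2+\eta^{2n}.$$
Also $e^{-\Lambda}|a|^2\le4^ne^{-\Lambda}\le\eta^{2n+1}$. It follows that
$$\sigma'^2=\exp\int\log\big(\sigma^2|b|^2+e^{-\Lambda}|a|^2\big)\le(\sigma^2+\eta)(1+\eta)^{2n}\le\sigma^2+C/T.$$
The Kalman error is at least $\sigma^2$, and adding fresh noise to the target only increases the learner's expected error. From now on let $y$ be the dithered process, and put $\bar y_t:=y_t-\varepsilon_t$. We have shown that
$$\mathrm{Reg}_T\le C+\sum_{t\le T}\mathbb E(\hat y_t-\bar y_t)^2.\tag{11}$$

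*The prediction error.* Fix $M$ with $N\ge\kappa^2$, and fix $t\in[4M,8M)$. The possible outputs $u^+$ form a finite set $\mathcal U$ with $\log|\mathcal U|\lesssim1$. By the abort rule, each satisfies
$$\sum_m|u_m^+|e^{m/(2N')}\le4\kappa^2.$$
This weighted norm is submultiplicative. Using $H\ge24\kappa^2$ and (10), we obtain
$$\|w-e^{-u^+}\|_1\le2^{-H},\qquad\sum_{m\ge M}|w_m|\le e^{4\kappa^2-M/(2N')}\le e^{-R}.$$
For each fixed $u^+\in\mathcal U$, the variable
$$\Delta(u^+):=\sum_{m=0}^{t-2M}w_my_{t-m}-\varepsilon_t$$
is Gaussian. By (8), its second moment is at most $2\mathcal E(u^+)+1/T$. By (9) and a union bound, with probability at least $1-e^{-\Lambda}$,
$$|\Delta(u^+)|^2\lesssim\mathcal E(u^+)+1/T\qquad\text{for all }u^+\in\mathcal U.$$
This applies in particular to the learned filter, whatever its dependence on the data.

Before the final clipping, the prediction equals $\bar y_t-\operatorname{Re}\Delta(u^+)$ up to a negligible error. Also $|\bar y_t|\le\Lambda$ with probability at least $1-e^{-\Lambda}$. Theorem 3 now gives
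$$(\hat y_t-\bar y_t)^2\lesssim\min\{1,V/N\}$$
outside an event of probability at most $2T^{-2}$. That event contributes $\lesssim1/T$ to the expectation, by the Cauchy–Schwarz inequality. Furthermore,
$$\mathbb E\min\{1,V/N\}\le\frac1N+\frac1N\int_1^N\mathrm P[V>x]\,dx\lesssim\frac1N.$$
The interval $[4M,8M)$ therefore contributes $\lesssim M/N\lesssim1+\sqrt{M/S}$ to (11). If $N<\kappa^2$, then $M\lesssim1$, and predicting zero costs at most $2$ per step. Summing over the $O(\log T)$ values of $M$ completes the proof. $\square$

### Proof of Theorem 2

Set $\lambda:=\log(200T)$ and $\nu^2:=1/(2500\lambda)$. For a small absolute constant $c_0$, let
$$L:=\left\lfloor\min\left\{\sqrt{TS/\lambda},\ \frac{c_0}{\gamma\lambda^2}\right\}\right\rfloor.$$
The claim is trivial if $L=0$. Otherwise set $p:=\nu^2/(2\lambda L)$ and $T_0:=\lfloor L^2\lambda/S\rfloor\le T$.

Let the real and imaginary parts of $\xi_t$ be independent stationary Gaussian AR(1) processes with variance one and coefficient $1-\gamma$. Draw $j$ uniformly from $\{0,\dots,L-1\}$, and put
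$$x_t:=\sqrt p\,\operatorname{Re}\big(\xi_te(jt/L)\big),\qquad y_t:=x_t+\eta_t,$$
where $\eta$ is independent standard Gaussian white noise. For every $j$, the process $y/\sqrt2$ has the form required by the theorem. Rescaling changes regret by a factor of two, so we work with $y$. We bound the regret averaged over $j$, and may therefore fix the learner's seed.

*Information retained from one block.* With probability at least $0.995$, we have $|\xi_t|^2\le2\lambda$ for all $t\le T$. Fix such a path, and divide time into blocks of length $L$. Given $j$, the blocks are independent. A given complete block has law $\mathcal N(\mathbf v_j,\mathbf I)$, and Parseval's identity yields
$$\Big\|\sum_jd_j\mathbf v_j\Big\|_2^2\le2\lambda pL\|\mathbf d\|_2^2=\nu^2\|\mathbf d\|_2^2\qquad(\mathbf d\in\mathbb R^L).\tag{12}$$

Write $P_0=\mathcal N(\mathbf0,\mathbf I)$, with expectation $\mathbb E_0$. Let $f_j(\mathbf y):=\exp(\mathbf v_j^T\mathbf y-\|\mathbf v_j\|_2^2/2)$ be the likelihood ratio, and let $\bar f_j$ be $f_j$ clipped to $[1/2,2]$. Since $\|\mathbf v_j\|_2\le\nu$, Gaussian tail bounds under the two laws give
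$$\mathbb E_0|f_j-\bar f_j|\le2e^{-1/(8\nu^2)}\le\frac1{100T}.$$
Thus $\tilde f_j:=\bar f_j+1-\mathbb E_0\bar f_j$ is at least $1/4$. It is the $P_0$-density of a law $\tilde P_j$ within total variation distance $1/(100T)$ of the true block law.

For a unit vector $\mathbf d$, the function $F:=\sum_jd_j(\tilde f_j-1)$ has $P_0$-mean zero. Its gradient has the form $\sum_jd_jt_j\mathbf v_j$ with $|t_j|\le2$, so $F$ is $2\nu$-Lipschitz by (12). Gaussian concentration [21, Thm. 5.5] gives $\mathbb E_0e^{xF}\le e^{2\nu^2x^2}$. For an event $E$ of positive probability, Jensen's inequality then gives
$$x\,\mathbb E_0[F\mid E]\le\log(1/P_0(E))+2\nu^2x^2.$$
Optimizing over $x$ and $\mathbf d$, and writing $r_j(E):=\mathbb E_0[\tilde f_j\mid E]$, we find
$$\sum_j(r_j(E)-1)^2\le8\nu^2\log(1/P_0(E)).\tag{13}$$

Fix the state at the start of the block. The state at its end partitions $\mathbb R^L$ into at most $2^S$ events $E$. Let $D_j$ be the relative entropy of its law under $P_0$ with respect to its law under $\tilde P_j$. Relative entropy is at most the $\chi^2$-divergence, and the partition has entropy at most $S\log2$. Hence (13) implies
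$$\sum_jD_j\le\sum_EP_0(E)\sum_j\frac{(r_j(E)-1)^2}{r_j(E)}\le32\nu^2S\log2\le24\nu^2S.$$

*The learner's error.* Fix $t\le T_0$. At most $L\lambda/S$ complete blocks precede time $t$. Apply the chain rule to the states at the block boundaries. Its expectations are taken under pure noise and do not depend on $j$. The relative entropy of the state sequence under pure noise with respect to that under the modified block laws, averaged over $j$, is therefore at most $24\nu^2\lambda$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{12/2500}<0.07$.

Restoring the true block laws adds at most $0.01$. The observations in the current block add at most $\nu/2\le0.01$, and the excluded paths of $\xi$ add at most $0.005$. Consequently, the joint law of $(j,\xi,\hat y_t)$ is within $0.1$ of the law obtained by feeding the learner pure noise.

Under the latter law, $\hat y_t$ is independent of $x_t\sim\mathcal N(0,p)$, so the event $\{\hat y_tx_t\le0,\ |x_t|\ge\sqrt p/2\}$ has probability at least $0.3$. Its true probability is thus at least $0.2$, and
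$$\mathbb E(\hat y_t-x_t)^2\ge p/20.\tag{14}$$

*The Kalman error.* Let $k$ be the least multiple of $L$ with $k\ge320/p$. Since $L\le1/p$, we have $k\le321/p$. For $t>k$, consider the predictor
$$\frac2k\sum_{i=1}^ky_{t-i}\cos(2\pi ji/L),$$
with $2/k$ replaced by $1/k$ if $L$ divides $2j$. It would equal $x_t$ if the noise were absent and each $\xi_{t-i}$ were equal to $\xi_t$. Since $\mathbb E|\xi_t-\xi_{t-i}|^2\le4\gamma k$, its mean squared error for $x_t$ is at most $4/k+16p\gamma k$. For small $c_0$, this is at most $p/40$. The Kalman prediction is the conditional mean of $x_t$, so it does at least as well.

By (14), each $t\in(k,T_0]$ contributes at least $p/40$ to the average regret. For some $j$, therefore,
$$\mathrm{Reg}_T\ge\frac p{40}(T_0-k)\ge\frac{cL}{\lambda S}-9.$$
Substituting the value of $L$ proves the claim. $\square$

### Proof of Theorem 3

Let $\Theta$ consist of $0$, $1/2$, and the arguments of the nonzero $\alpha_l,\beta_l$ divided by $2\pi$. Let $d(\theta)$ be the distance from $\theta$ to $\Theta$. Outside $\Theta$,
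$$\varphi(\theta):=\log\frac{s(\theta)}{\sigma^2}=2\operatorname{Re}\sum_{m\ge1}c_me(-m\theta),\qquad c_m=\frac1m\sum_l(\alpha_l^m-\beta_l^m).$$
Since $|1-re(\theta)|\ge2\|\theta\|$ for $0\le r\le1$, we have
$$|\varphi'(\theta)|\le4\pi n/d(\theta),\qquad|\varphi(\theta)|\le4n\log(1/d(\theta)).\tag{15}$$

*1) The logarithmic spectrum has few significant coefficients.* Define
$$g_{qk}:=\int\varphi(\theta)A_q(\theta_{qk}-\theta)\,d\theta=\sum_{m\ge1}c_m\chi(m/q)e^{m/q}e(-m\theta_{qk}).$$
Clearly $|g_{qk}|\le Cn$.

Let $F(x)$ be either $\chi(x)e^x$ or $\chi(x)e^{(1-v)x}/x$ with $v\ge0$. The function $\chi$ is supported in $[1/2,2]$ and satisfies $|\chi^{(r)}|\le2(4R)^r$ for $r\le R$. The other factor is analytic and bounded, uniformly in $v$, within complex distance $1/4$ of this interval. Cauchy's estimates and Leibniz's rule give $|F^{(R)}|\le C(8R)^R$ almost everywhere. Summing by parts $R$ times, we get
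$$\Big|\sum_mF(m/q)e(-m\theta)\Big|\le C(2q+R+1)\left(\frac{8R/q}{4\|\theta\|}\right)^R.\tag{16}$$
This is negligible for $\|\theta\|\ge4R/q$. In particular, $A_q(\theta)$ is negligible there.

Apply (16) to each nonzero root, writing its modulus as $e^{-v/q}$. It follows that $g_{qk}$ is negligible unless $d(\theta_{qk})<4R/q$. We call the pairs $(q,k)$ satisfying this inequality *active*. There are $O(nR^2)$ active pairs for each $q$, and hence $\lesssim1$ in total.

*2) The first sweep estimates every coefficient.* A probe $X$ at $\theta_0$ has variance $\int K(\theta-\theta_0)\,d\mu(\theta)$. By (4) and (7), this lies in $[e^{-2\Lambda},2]$. If $\tilde X$ is a probe at $\tilde\theta_0$, then, whatever the two starting times,
$$|\mathbb EX\overline{\tilde X}|\le\int|h[\theta_0-\theta]|\,|h[\tilde\theta_0-\theta]|\,d\mu\le2^{1-R}\quad\text{if }\|\theta_0-\tilde\theta_0\|\ge1/N.\tag{17}$$
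The conjugate of a probe is a probe at the opposite frequency. The same bound therefore holds for $|\mathbb EX\tilde X|$ if $\|\theta_0+\tilde\theta_0\|\ge1/N$.

Put $v_i:=\mathbb E|X_i|^2$. Within either half, $[0,1/2)$ or $[1/2,1)$, the real and imaginary parts of the variables $\sqrt{2/v_i}\,X_i$ have a covariance matrix at negligible Frobenius distance from $\mathbf I$. By Pinsker's inequality, their joint law is at negligible total variation distance from the standard Gaussian law. Outside an event of probability at most $2e^{-\Lambda}$, we may thus write
$$|X_i|^2=v_iE_i,$$
where the $E_i$ are standard exponential variables, independent within each half. Outside a further event of probability at most $Ne^{-\Lambda}$, the truncation in Step 1 has no effect, and $\ell_i=\log v_i+\log E_i$.

Let $k_0:=\int K$, which lies in $[1/(2RN),1]$. Define the bias by
$$B(\theta):=\log\frac{v_i}{k_0\sigma^2}-\varphi(\theta)\qquad(\theta\in I_i).$$
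If $d(\theta_i)\ge1/N$, then $I_i$ contains no atom. By (4), $v_i/(k_0\sigma^2)$ is then a weighted average of $e^\varphi$ over $I_i$, up to negligible relative error. Hence (15) gives $|B|\le Cn/(Nd(\theta_i))$ on $I_i$. These cells contribute $O(n^3/N)$ to $\int B^2$.

There are at most $4n+4$ other cells. On each, $|\log(v_i/(k_0\sigma^2))|\le C\Lambda$, and $\int_{I_i}\varphi^2\lesssim1/N$ by (15). Altogether, $\int B^2\lesssim1/N$.

By (16), extending the sum (6) to all cells changes it negligibly. Since $\int A_q=0$, additive constants cancel. Up to a negligible error, we obtain
$$\hat g_{qk}-g_{qk}=\int B(\theta)A_q(\theta_{qk}-\theta)\,d\theta+\sum_i\omega_i(\log E_i-\mathbb E\log E_i),$$
where $\omega_i:=\int_{I_i}A_q(\theta_{qk}-\theta)\,d\theta$.

Parseval's identity gives $\int|A_q|^2\le Cq$. The first term is therefore $\lesssim\sqrt{q/N}$ in modulus, and $\sum_i|\omega_i|^2\le Cq/N$. The variables $\log E_i$ are subexponential. By Bernstein's inequality, applied to each half, the second term has modulus at most $C\Lambda\sqrt{q/N}$ except with probability $Ce^{-\Lambda}$. There are at most $T$ pairs $(q,k)$. We can thus choose $C_1$ so that, with probability at least $1-CTe^{-\Lambda}$,
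$$|\hat g_{qk}-g_{qk}|\le\tau_q\qquad\text{for all }q,k.\tag{18}$$
We work on this event. We ignore the abort rule for now, and check in part 4 that it is not triggered.

*3) Thresholding gives an accurate fit.* Discrete Fourier inversion yields
$$\sum_{k=0}^{Rq-1}\frac{g_{qk}}{Rq}\psi_{q,\theta_{qk}}(z)=\frac{\sum_{m\ge1}c_m\chi(m/q)z^m}{1-e^{-R}z^{Rq}}.$$
The numerators telescope in $q$. Up to a negligible error in $\|\cdot\|_1$, the sum over $q$ is therefore
$$u^\circ(z):=\sum_{m\ge1}c_m\Phi(m/Q)z^m.$$

By (18), only active pairs are retained. For an active pair, the thresholded coefficient differs from $g_{qk}$ by at most $3\tau_q$. Since $\|\psi_{q,\theta}\|_1\le q$ and $\|\psi_{q,\theta}\|_2\le\sqrt q$, we obtain
$$\|u-u^\circ\|_1\lesssim\sqrt{Q/N},\qquad\|u-u^\circ\|_2\lesssim N^{-1/2}.$$
The retained coefficients are $\lesssim1$ in number and in modulus. The frequency response of $\psi_{q,\theta}$ has derivative at most $2\pi q^2$ in modulus. Hence $|G|\lesssim1$ and $|G'|\lesssim Q$. The constants in these bounds do not involve $C_2$, so we can choose $C_2$ to ensure
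$$\|u-u^\circ\|_1\le1/4,\qquad|G'|\le N.\tag{19}$$

Next, $|c_m|\le2n/m$ gives $\int(\varphi-2\operatorname{Re}u^\circ)^2\le8n^2/Q$. For $0\le r\le1$, the sequence $r^m(1-\Phi(m/Q))/m$ tends to zero and has total variation at most $2/Q$. Summation by parts, applied to each root, gives
$$|\varphi(\theta)-2\operatorname{Re}u^\circ[\theta]|\le\frac{4n}{Qd(\theta)}.$$
Set $D:=\varphi-G$ and $\delta:=8n/Q$, so that $1/N\le\delta\lesssim1/N$. We conclude that
$$\int D=0,\qquad\int D^2\lesssim1/N,\qquad|D(\theta)|\le1\ \text{ if }d(\theta)\ge\delta.\tag{20}$$

*4) The second sweep flags few cells.* Call $I_i'$ *far* if $d(\theta_i')\ge2\delta$, and *near* otherwise. This classification is deterministic, and there are $\lesssim1$ near cells. Put $v_i':=\mathbb E|X_i'|^2$.

For a far cell, (19) and (20) give $s\le9e^{G(\theta_i')}$ on the arc of radius $1/(2N)$ about $\theta_i'$. This arc contains no atom and has $\mu$-measure at least $e^{-\Lambda}/N$. The rest of the circle contributes at most $2\cdot4^{-R}\le e^{-\Lambda}/N$ to $v_i'$. Therefore
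$$v_i'\le18e^{G(\theta_i')}/N.$$
By (9), with probability at least $1-N'e^{-\Lambda}$, all probes satisfy $|X_i'|^2\le2\Lambda v_i'$. Since $36\Lambda\le R/2$, no far cell is then flagged.

We now choose $C_3\ge C_2$ so that $\kappa$ exceeds the above bounds on the number of retained sums, their moduli, and the number of near cells, and so that
$$\kappa\ge18(\sup|G|+\log N).\tag{21}$$
On the events considered, the algorithm does not abort. Their total failure probability is at most $CTe^{-\Lambda}\le T^{-2}$.

*5) Unflagged cells carry little excess power.* Let $V$ be the maximum of $1$ and the ratios $v_i'/|X_i'|^2$ over near cells with $\|2\theta_i'\|\ge1/N$. For these cells, (17) gives $|\mathbb E(X_i')^2|\le v_i'/2$. Both eigenvalues of the real covariance matrix of $X_i'$ are thus at least $v_i'/4$. Bounding the Gaussian density gives $\mathrm P[|X_i'|^2\le v_i'/x]\le2/x$. A union bound yields $\mathrm P[V>x]\lesssim1/x$.

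By (4), $\mu(I_i')\le2v_i'$. For an unflagged near cell, (19) therefore gives
$$\int_{I_i'}e^{-G}d\mu\le4V|X_i'|^2e^{-G(\theta_i')}\le8VR/N,$$
where a factor of two allows for rounding.

Let $\Omega$ be the union of the far cells. Its complement has length $\lesssim1/N$. By (20) and the Cauchy–Schwarz inequality, $|\int_\Omega D|=|\int_{\Omega^c}D|\lesssim1/N$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\int_\Omega e^{-G}d\mu=\sigma^2\int_\Omega e^D\,d\theta\le\sigma^2+\Lambda^C/N.$$
Adding the two contributions,
$$\int_{\text{unflagged cells}}e^{-G}d\mu\le\sigma^2+\Lambda^CV/N.\tag{22}$$

*6) The notches suppress the flagged cells.* With $r=e^{-1/N'}$,
$$1+2\operatorname{Re}\psi_{N',\theta_i'}[\theta]=\frac{1-r^2}{|1-re(\theta_i'-\theta)|^2}.$$
This Poisson kernel is positive everywhere. On $I_i'$, it is at least $N'/(1+\pi)^2\ge N'/18$. Since there are at most $\kappa$ flags,
$$2\operatorname{Re}u^+[\theta]\ge G(\theta)-\frac{\kappa^2}{N'}+\frac\kappa{18}\,\mathbf 1\{\theta\text{ lies in a flagged cell}\}.$$
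Combining this with (7), (21), and (22) gives
$$\int e^{-2\operatorname{Re}u^+}d\mu\le e^{\kappa^2/N'}\left(\sigma^2+\frac{\Lambda^CV}N+\frac2N\right).$$
Finally, $\kappa^2\le N'$ implies $e^{\kappa^2/N'}\le1+2\kappa^2/N'$. Hence $\mathcal E(u^+)\lesssim V/N$. $\square$
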